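\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\title{Sparse Regression Codes of Linear Size for\\ Gaussian Multi-terminal Source and Channel Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Venkataramanan and Tatikonda showed that sparse regression codes can be binned section by section. They reached the Gaussian Wyner-Ziv and dirty-paper limits with design matrices of more than $n^{3.5}$ columns, where $n$ is the block length. We show that if the matrix may be chosen freely, the smallest possible number of columns is of order $n$. With minimum-distance encoding and decoding, codes of constant section size attain both limits, and the constant does not depend on the gap to the limit. For dirty-paper coding they are within $O(\log n)$ nats of the best possible code at any fixed error probability. They also achieve the two-user Gaussian multiple-access and broadcast regions. Our matrix is not i.i.d., one of its rows has exponentially large entries, and we give no efficient algorithm. We prove two further lower bounds. Codes with i.i.d.\ Gaussian matrices and equal sections of bounded size fail on the dirty-paper channel under minimum-distance decoding. Without binning or an outer code, every matrix needs $n^{1+c}$ columns, for some $c>0$, to communicate reliably at a given positive rate over the AWGN channel.
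\end{abstract}

\section{Introduction}
The limits of source and channel coding with side-information \cite{WZ,GP,Costa} were established with random codebooks whose description is exponentially long. Nested lattices \cite{ZSE}, polar codes \cite{KU} and sparse-graph codes \cite{WM} reach these limits, in Gaussian or binary settings, with far shorter descriptions. For each such family one can ask which resources must grow as the rate approaches the limit. For binary sparse-graph codes, hidden variables make it possible to keep the graph complexity bounded \cite{PSU,WM}. The familiar Gaussian constructions behave differently. For instance, a scalar constellation of fixed size always leaves a gap to capacity \cite{WV}.

A Sparse Regression Code (SPARC), introduced by Barron and Joseph \cite{JB12,JB14}, is described by a design matrix with $L$ sections of $M$ columns. A codeword is a sum of one column from each section. Venkataramanan and Tatikonda \cite{VT12} formed bins by cutting every section into subsections. With these \emph{nested} SPARCs they attained the Wyner-Ziv and dirty-paper limits over a range of parameters. Their theorems take $M=L^b$ with $b>2.5$, so the matrix has more than $n^{3.5}$ columns. The restriction on the distortion in the underlying source coding theorem was later removed \cite{VT17}, again with $M=L^b$; see also \cite[Ch.~9]{VTB}.

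For point-to-point problems, much smaller sections are now known to suffice \cite{VST,BK,RGV,RV26}, with an outer code if a small block error probability is needed. Capacity can also be approached by multiplying a coded binary vector by a wide matrix \cite{LLMP}. In all of these results the number of columns per dimension tends to infinity as the gap to the limit closes. We are not aware of an earlier construction that keeps it bounded, even with an arbitrary outer code.

Here we show that it can be kept bounded. Let $R_U$ be the rate of the auxiliary codebook in the classical scheme, which is $I(U;X)$ for Wyner-Ziv coding and $I(U;Y)$ for dirty-paper coding. For large $n$, a nested SPARC with at most
\[ (110+20R_U)\,n \]
columns attains the limit, and $(1-o(1))n$ columns are necessary. We keep the sectionwise binning of \cite{VT12}, and every search is a minimum-distance search over the whole codebook or a whole bin. The new element is the matrix, which has three parts:
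\begin{enumerate}
\item $O(n)$ columns whose subset sums are bounded and are nearly pairwise independent and uniform modulo $1$,
\item $O(n)$ integer columns whose subset sums include almost every integer vector with light-tailed entries,
\item One row that thins the resulting set and assigns its points to bins.
\end{enumerate}

Section \ref{sec:def} defines the codes. Section \ref{sec:p2p} shows that a plain SPARC of linear size cannot be reliable, whatever its matrix.

Section \ref{sec:matrix} constructs the matrix, and draws on several earlier ideas. Combining a sparse generator with a set of checks, and analyzing the result by second moments, follows the binary construction of Wainwright and Martinian \cite{WM}. The second part of the matrix is an integer analogue of Kashin's representation \cite{LV}. Its proof uses bucket hashing \cite{CCF} and the rounding method of Beck and Fiala \cite{BF}. The third part is a random congruence, as in Loeliger's lattice ensemble \cite{Loeliger}, enforced by a heavily weighted coordinate, as in \cite{LO}.

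Sections \ref{sec:wz} and \ref{sec:dp} treat Wyner-Ziv and dirty-paper coding. Our codewords have locally uniform density, so the scalings in the searches are those of lattice schemes \cite{ZSE,EZ}. Scarlett \cite{Scarlett} found the optimal second-order rate for dirty-paper coding using unstructured random codebooks. We attain it with $O(n)$ columns. We also show that the Gaussian ensemble of \cite{VT12} fails when its sections are bounded. Section \ref{sec:multi} covers the multiple-access and broadcast channels.

Our results concern the number of columns, and not running time. They are asymptotic, and the constants are not optimized. The last row of the matrix has exponentially large entries. It acts as a built-in outer code, so that most choices of columns are never selected.

\emph{Notation}: Vectors and matrices are in bold, and $\norm{\cdot}$ is the Euclidean norm. Logarithms are natural, $[m]=\{1,\ldots,m\}$, and $\Phi$ is the standard normal distribution function. Throughout, $d=n-1$, and $\mb{x}^\circ$ consists of the first $d$ coordinates of $\mb{x}\in\R^n$. We write w.h.p.\ for ``with probability tending to one''. Implied constants may depend on the fixed parameters of the problem. Some letters change meaning between sections.

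\section{Sparse Regression Codes}\label{sec:def}
We absorb the regression coefficients into the columns.

\begin{defi}[Nested SPARC]
The columns of a real matrix $\mb{A}$ with $n$ rows are divided into $L$ sections. Section $\ell$ has $M_\ell\ge2$ columns and is cut into subsections of $M'_\ell$ columns. A \emph{codeword} is a sum of one column from each section. A \emph{bin} consists of the codewords formed from one specified subsection in each section. The \emph{rate} is $\frac1n\sum_\ell\log(M_\ell/M'_\ell)$ and the \emph{size} is $\sum_\ell M_\ell$. The code is \emph{regular} if $M_\ell=M$ and $M'_\ell=M'$ for all $\ell$. It is \emph{binary} if $M_\ell=2$ for all $\ell$.
\end{defi}

The nested codes of \cite{VT12} are regular and have i.i.d.\ Gaussian entries. Ties in a minimum-distance search are broken by a fixed order on the choices of columns.

A binary code is the same thing as an affine map from $\{0,1\}^{L_0+L_1}$ to $\R^n$. The $L_0$ \emph{index bits}, for which $M'_\ell=1$, name the bin. The $L_1$ \emph{hidden bits}, for which $M'_\ell=2$, select a codeword in the bin. The size is $2(L_0+L_1)$.

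Let $m\ge L_1/L_0$ be an integer. Group each index bit with $m$ hidden bits, adding dummy bits if needed. This gives a regular code with the same bins and with
\begin{equation}\label{eq:regular}
L=L_0,\qquad M'=2^m,\qquad M=2M'.
\end{equation}

We use two standard volume estimates. First, a ball of radius $\sqrt{mt}$ in $\R^m$ has volume at most $(2\pi et)^{m/2}$, and this is tight up to a factor polynomial in $m$. Hence a Gaussian vector with covariance $\gamma^2\mb{I}_m$ falls in a given ball of that radius with probability at most
\begin{equation}\label{eq:small}
(et/\gamma^2)^{m/2}.
\end{equation}
Second, take a ball of radius $a$ in $\R^m$ and a hyperplane through its center. The fraction of the ball at distance more than $ta$ from the hyperplane is at most
\begin{equation}\label{eq:cap}
2e^{-mt^2/2}.
\end{equation}

\section{SPARC for Point-to-Point Channel Coding}\label{sec:p2p}
Consider the AWGN channel $Y=X+Z$ with $Z\sim\mc{N}(0,N)$. In a SPARC without binning, $M'_\ell=1$ and each choice of columns is an equally likely message. Joseph and Barron \cite{JB12} achieve vanishing block error probability with polynomially large sections. No choice of matrix, power allocation or section sizes brings the size down to linear.

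\begin{thm}\label{thm:plain}
Fix $R>0$ and $\epsilon\in(0,1)$. Suppose that a SPARC without binning has rate at least $R$, average codeword energy at most $nP$, and block error probability at most $\epsilon$ under some decoder. Then its size is at least $n^{1+c-o(1)}$, where $c=(1-\epsilon)RN/(2P)$.
\end{thm}
\begin{IEEEproof}
Let $\beta$ be the transmitted choice of columns, with codeword $\mb{A}\beta$. Pick $J$ uniformly in $[L]$. Form $\beta'$ from $\beta$ by replacing its column in section $J$ with a different one, chosen uniformly. Then $J$ is independent of $\beta'$.

Let $v_\ell$ be the mean squared distance of the columns in section $\ell$ from their average. The energy constraint gives $\sum_\ell v_\ell\le nP$, so
\[ \E\norm{\mb{A}\beta-\mb{A}\beta'}^2=\frac1L\sum_\ell\frac{2M_\ell v_\ell}{M_\ell-1}\le\frac{4nP}{L}. \]
Thus $\mb{Y}-\mb{A}\beta'$ is the output of the channel for an input of mean energy at most $4nP/L$, and $I(J;\mb{Y}\mid\beta')\le 2nP/(LN)$. A receiver that knows $\beta'$ and decodes $\beta$ learns $J$. By Fano's inequality,
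\[ (1-\epsilon)\log L-\log2\le 2nP/(LN). \]
Hence $nR/L\ge c\log L-O(1)$.

By the AM-GM inequality the size is at least $Le^{nR/L}$. This is $\Omega(L^{1+c})$, which suffices if $L\ge n/\log^2n$. For smaller $L$ it exceeds every power of $n$.
\end{IEEEproof}

\section{A Design Matrix of Linear Size}\label{sec:matrix}
We want a codebook whose first two moments are close to those of a Poisson process with random labels. A random subset of a fine grid in a large box would do. However, it needs an unbounded number of bits per coordinate, for two reasons. The grid must become finer as the gap closes, and the box must grow to contain the tails of a Gaussian vector. Lemma \ref{lem:torus} removes the first cost and Lemma \ref{lem:integer} removes the second.

Fix a scale $\tau>0$. Call $\mb{x}\in\R^d$ \emph{tame} if $\sum_i(x_i/\tau)^8\le 2^8d$. The eighth moment of $\mc{N}(0,1)$ is $105$. So by Chebyshev's inequality, a vector of i.i.d.\ centered Gaussians of variance at most $\tau^2$ is tame with probability $1-O(1/d)$.

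\begin{thm}\label{thm:core}
Fix $r\ge0$ and $\tau>0$, and let $d$ be sufficiently large. Let the integer $L_0\ge1$ and the real number $\rho>0$ satisfy
\begin{equation}\label{eq:density}
2^{L_0}\rho\,\tau^d\le e^{rd}.
\end{equation}
There is a random binary nested SPARC of length $d+1$, with $L_0$ index bits and at most $(55+8r)d$ hidden bits, and an associated list of \emph{entries} $(\mb{u},w)$, with the following properties.

The codewords of bin $w$ whose last coordinate is zero are exactly the vectors $(\mb{u},0)$ for which $(\mb{u},w)$ is an entry. The last coordinate of every other codeword is at least $\tau d$ in absolute value.

For a measurable $B\subset\R^d$ and a set $W$ of bins, let $N(B,W)$ count the entries in $B\times W$, and put $\lambda(B,W)=\rho|W|\vol(B)$.
\begin{enumerate}
\item[(a)] $\E N(B,W)\le2\lambda(B,W)$.
\item[(b)] Let $B'(\mb{u})$ be a ball of fixed radius at most $\tau\sqrt d$ whose center is a measurable function of $\mb{u}$. Let $W'$ be a set of bins, and put $\lambda'=\lambda(B'(\mb{u}),W')$. Consider ordered pairs of distinct entries $(\mb{u},w)\in B\times W$ and $(\mb{u}',w')\in B'(\mb{u})\times W'$. Their expected number is at most $8\lambda(B,W)(\lambda'+e^{-d})$.
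\item[(c)] If $B$ is a ball of radius at most $\tau\sqrt d$ with a tame center, then, uniformly in $B$ and $W$,
\[ P\big(N(B,W)=0\big)\le 4/\lambda(B,W)+O(1/d). \]
\end{enumerate}
\end{thm}

\emph{Remark 1}: Suppose we search a set $W$ of bins for the codeword nearest to $\mb{y}$, where $|y_n|\le\tau\sqrt d$. Suppose also that some entry with label in $W$ lies within $\tau\sqrt d$ of $\mb{y}^\circ$. Its codeword is within $\tau\sqrt{2d}$ of $\mb{y}$. Codewords with nonzero last coordinate are at distance at least $\tau(d-\sqrt d)$. So the search returns the entry with label in $W$ that is nearest to $\mb{y}^\circ$.

In the rest of this section we take $\tau=1$. The general case follows by scaling.

\subsection{Fractional Parts}
Let $K=\lceil8(r+3)d\rceil$. For $i\in[d]$, $j\ge1$ and $m\in[j+3]$, let the indices $\pi(i,j,m)$ be independent and uniform on $[K]$. Let $\boldsymbol\theta$ be independent of them and uniform on $[0,1)^d$. Define an affine map on $\mb{s}\in\{0,1\}^K$ by
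\[ z_i(\mb{s})=\theta_i+\sum_{j\ge1}2^{-j}\sum_{m=1}^{j+3}s_{\pi(i,j,m)}. \]
Since $\sum_j(j+3)2^{-j}=5$, we have $\mb{z}(\mb{s})\in[0,6)^d$. If $\mb{s}$ and $\mb{s}'$ differ in $H$ positions, their \emph{overlap} is $q=1-2H/K$.

\begin{lem}\label{lem:torus}
Each $\mb{z}(\mb{s})$ is uniform modulo $\Z^d$. If $|q|\le\frac12$, then the joint density of $\mb{z}(\mb{s})$ and $\mb{z}(\mb{s}')$ modulo $\Z^d$ is at most $e^{2dq^4}$.
\end{lem}
\begin{IEEEproof}
Because of $\boldsymbol\theta$, the vector $\mb{z}(\mb{s})$ modulo $\Z^d$ is uniform and independent of $\mb{z}(\mb{s})-\mb{z}(\mb{s}')$. This difference has independent coordinates. Each has the form $\sum_j2^{-j}\xi_j$, where the $\xi_j$ are independent integers with $\E(-1)^{\xi_j}=q^{j+3}$.

Fix a half-open arc of length $2^{-J}$ in $\R/\Z$, and condition on $(\xi_j)_{j>J}$. The sum lies in the arc for exactly one residue of $\sum_{j\le J}2^{J-j}\xi_j$ modulo $2^J$. That residue prescribes the parity of $\xi_J$. Given $\xi_J$, it prescribes the parity of $\xi_{J-1}$, and so on. The probability of the arc is therefore at most
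\[ \prod_{j\le J}\frac{1+|q|^{j+3}}2\le2^{-J}e^{2q^4}. \]
This holds for all dyadic arcs. So each coordinate of the difference has density at most $e^{2q^4}$ modulo $1$.
\end{IEEEproof}

For uniform $\mb{s}'$, the overlap is an average of $K$ independent signs. Hoeffding's inequality gives
\begin{equation}\label{eq:near}
P(|q|>\tfrac12)\le2e^{-K/8}\le2e^{-(r+3)d}.
\end{equation}
Comparison with Gaussian moments gives $\E q^8\le105/K^4$ and $\E e^{dq^2}\le(1-2d/K)^{-1/2}$. Using $e^x\le1+xe^x$, the Cauchy-Schwarz inequality and $K\ge24d$, we obtain
\begin{equation}\label{eq:far}
\E\big[e^{2dq^4};\,|q|\le\tfrac12\big]\le1+2d\,\E\big[q^4e^{dq^2/2}\big]\le1+\frac1d.
\end{equation}

\subsection{Integer Parts}
The integer part of a Gaussian vector has a few large entries at unknown places. We let the coordinates share the bits needed to represent them.

\begin{lem}\label{lem:integer}
There is a random set $\mc{K}\subset\Z^d$ that is a linear image of $\{0,1\}^{30d}$, whose vectors have coordinates of size $O(d)$, and that has the following property. Uniformly over $\mb{k}\in\Z^d$ with $\sum_ik_i^8\le5^8d$,
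\[ P\big(\mb{k}+\{-5,\ldots,5\}^d\subset\mc{K}\big)=1-O(1/d). \]
\end{lem}
\begin{IEEEproof}
Put $t_j=2^{-16j}d$ and $m_j=\lceil2^{-4j}d\rceil$. Let $J$ be the largest $j$ with $t_j\ge1$. At each \emph{stage} $j\in[J]$, draw $8^j$ independent uniformly random maps $[d]\to[m_j]$. A \emph{bucket} is a map together with a value in its range $[m_j]$. It contains the rows $i\in[d]$ that the map sends to that value. There are at most $\sum_j8^j\cdot2\cdot2^{-4j}d\le2d$ buckets.

Let $\mb{F}$ be the row-bucket incidence matrix, and set
\[ \mc{K}=\{\mb{Fx}+\mb{y}:\ \text{all }x_b,y_i\in\Z\cap[-512,511]\}. \]
There are at most $3d$ integers $x_b,y_i$, and each is a linear function of ten bits. Now fix $\mb{k}$. It suffices to find an integer vector $\mb{x}$ with $\norm{\mb{x}}_\infty\le32$ and $\norm{\mb{k}-\mb{Fx}}_\infty\le421$.

\emph{Step 1: A real solution.} Write $\mb{k}=\sum_{j\ge0}\mb{k}^{(j)}$. Here $\mb{k}^{(0)}$ keeps the coordinates with $|k_i|\le32$. For $j\ge1$, $\mb{k}^{(j)}$ keeps those with $32\cdot4^{j-1}<|k_i|\le32\cdot4^j$. By the moment assumption, $\mb{k}^{(j)}$ has at most $t_j/2$ nonzero coordinates for $j\ge1$. In particular it vanishes for $j>J$.

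Stage $j$ receives a vector $\mb{v}$ that depends only on earlier stages, has at most $t_j$ nonzero coordinates, and satisfies $\norm{\mb{v}}_\infty\le64\cdot4^j$. Stage $1$ receives $\mb{k}^{(1)}$.

Order the rows with the support of $\mb{v}$ first. If a stage-$j$ bucket meets the support, give it the coefficient $8^{-j}v_i$, where $i$ is its first row. Give the other buckets of this stage the coefficient $0$. All coefficients are at most $32$ in absolute value, and at most $t_j$ per map are nonzero.

Say that row $i$ \emph{collides} under a map if its bucket contains an earlier row of the support. A map under which $i$ does not collide contributes exactly $8^{-j}v_i$ to row $i$. Define the \emph{residual} in row $i$ as $v_i$ minus the total contribution of the stage. Its absolute value is at most $128\cdot2^{-j}$ times the number of collisions of $i$.

Call a row \emph{bad} if it has at least four collisions. Expose the rows in order. Whatever the earlier rows did, the next row is bad with probability at most
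\[ (8^jt_j/m_j)^4/24\le2^{-36j}/24. \]
Let $b_j=\lfloor t_{j+1}/2\rfloor+1$. The probability of $b_j$ or more bad rows is at most
\[ \Big(\frac{ed\,2^{-36j}}{24\,b_j}\Big)^{b_j}\le2^{(14-20j)b_j}. \]
The terms with $2^{20j}\ge d$ sum to $O(1/d)$. The other $O(\log d)$ terms have $b_j\ge2^{-17}d^{1/5}$, and each is at most $2^{-6b_j}$. So with probability $1-O(1/d)$, each stage $j$ has at most $t_{j+1}/2$ bad rows.

Pass to stage $j+1$ the sum of $\mb{k}^{(j+1)}$ and the residual on the bad rows. This vector has at most $t_{j+1}$ nonzero coordinates. Each is at most $32\cdot4^{j+1}+128\cdot4^j=64\cdot4^{j+1}$ in absolute value, as required. Nothing is passed on from stage $J$, because $t_{J+1}<1$.

The residual left on the other rows at stage $j$ is at most $384\cdot2^{-j}$. Summing over the stages and adding $\mb{k}^{(0)}$, we have a real vector $\mb{x}$ with $\norm{\mb{k}-\mb{Fx}}_\infty\le416$.

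\emph{Step 2: Expansion.} Call a family of buckets \emph{sparse} if it has at most $t_j$ buckets from each map of stage $j$, for every $j$. We claim that with probability $1-O(1/d)$ the following holds for every sparse family of $f\ge1$ buckets: fewer than $f$ rows lie in six or more of its members.

Fix such a family, and let $\mu$ be the sum of $1/m_j$ over its members. By Cauchy-Schwarz,
\[ \mu^2\le f\sum_j\frac{8^jt_j}{m_j^2}\le\frac fd\sum_{j\ge1}2^{-5j}\le\frac fd. \]
The rows are independent, and each lies in six or more members with probability at most $\mu^6/720$. So the claim fails with probability at most
\[ \sum_{f=1}^d\binom{2d}f\binom df\Big(\frac{f^3}{720d^3}\Big)^f\le\sum_{f=1}^d\Big(\frac f{48d}\Big)^f=O(1/d). \]

\emph{Step 3: Rounding.} The buckets with non-integer coefficients form a sparse family. Suppose it has $f\ge1$ members. By Step 2, fewer than $f$ rows lie in six or more of them. So there is a nonzero direction in these $f$ coefficients that leaves $\mb{Fx}$ unchanged on those rows. Move along it until some coefficient becomes an integer, and repeat.

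Every coefficient stays between the floor and the ceiling of its initial value. A row starts to change only when it lies in at most five non-integer buckets, so it changes by at most $5$ in total. This gives the required $\mb{x}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:core}}
\emph{Codebook}: By Bertrand's postulate there is a prime $p$ such that $\rho_0=2^K/p$ lies in $[\rho,2\rho)$. By \eqref{eq:density}, $p\ge2^{L_0}e^d$. Draw $g_0$ and the coordinates of $\mb{f}\in\Z^K$ and $\mb{g}\in\Z^d$ uniformly from $\{0,\ldots,p-1\}$. These variables, the map $\mb{z}$ and the set $\mc{K}$ are all independent. Put
\[ h(\mb{s},\mb{k})=g_0+\ip{\mb{f}}{\mb{s}}+\ip{\mb{g}}{\mb{k}}. \]
Bin $w\in\{0,\ldots,2^{L_0}-1\}$ consists of the vectors
\begin{equation}\label{eq:code}
\Big(\mb{z}(\mb{s})+\mb{k},\ \ d\,\big[h(\mb{s},\mb{k})-w-pt\big]\Big).
\end{equation}
Here $\mb{s}\in\{0,1\}^K$, $\mb{k}\in\mc{K}$, and $t$ is a signed integer of $\lceil3\log_2d\rceil+2$ bits. The vector \eqref{eq:code} is an affine function of the bits of $w$, $\mb{s}$, $\mb{k}$ and $t$. The number of hidden bits is $K+30d+O(\log d)\le(55+8r)d$.

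For each pair $(\mb{s},\mb{k})$ with $h(\mb{s},\mb{k})\equiv w\pmod p$ for some bin $w$, list the entry $(\mb{z}(\mb{s})+\mb{k},w)$. Entries count as distinct when their pairs $(\mb{s},\mb{k})$ differ. Several bit strings may give the same $\mb{k}$, but they give the same codewords in the same bins. Since $|h|=O(pd^2)$, the range of $t$ covers every quotient that occurs. This proves the assertions about the last coordinate.

Vectors in $\mc{K}$ have coordinates of size $O(d)$, so distinct pairs $(\mb{s},\mb{k})$ remain distinct modulo $p$. Their values of $h$ modulo $p$ are therefore uniform and pairwise independent.

\emph{Part (a)}: For each $\mb{s}$, Lemma \ref{lem:torus} shows that $\mb{z}(\mb{s})+\Z^d$ has on average $\vol(B)$ points in $B$. Hence
\begin{equation}\label{eq:first}
\E[N(B,W)\mid\mc{K}]\le\rho_0|W|\vol(B).
\end{equation}

\emph{Part (b)}: More generally, let each $B'(\mb{u})$ be a set of volume $v$ inside a ball of radius $\sqrt d$. Average over the labels first, and then enlarge $\mc{K}$ to $\Z^d$. Fix $\mb{s}$ and $\mb{s}'$. We count pairs $\mb{u}\in\mb{z}(\mb{s})+\Z^d$ and $\mb{u}'\in\mb{z}(\mb{s}')+\Z^d$ with $\mb{u}\in B$ and $\mb{u}'\in B'(\mb{u})$.

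If $|q|\le\frac12$, their expected number is at most $e^{2dq^4}v\vol(B)$ by Lemma \ref{lem:torus}. In all cases, including $\mb{s}=\mb{s}'$, it is at most $e^{2d}\vol(B)$. Indeed, the unit cubes around the points $\mb{u}'$ in a ball of radius $\sqrt d$ lie in a ball of radius $\frac32\sqrt d$, whose volume is less than $e^{2d}$.

Now sum over $\mb{s}$ and $\mb{s}'$, using \eqref{eq:near}, \eqref{eq:far} and $\rho_0|W'|\le2e^{rd}$. Given $\mc{K}$, the expected number of pairs of entries is at most
\begin{equation}\label{eq:second}
\rho_0|W|\vol(B)\Big[\big(1+\tfrac1d\big)\rho_0|W'|v+4e^{-d}\Big].
\end{equation}
This implies (b).

\emph{Part (c)}: Let $\Omega$ be the set of $\mb{u}$ with $\lfloor\mb{u}\rfloor+\{-5,\ldots,5\}^d\subset\mc{K}$, where the floor is taken coordinatewise. A uniform point of $B$ is its center plus $a\boldsymbol\xi/\norm{\boldsymbol\xi}$, where $\boldsymbol\xi$ is standard Gaussian and $0\le a\le\sqrt d$. By Chebyshev's inequality, this displacement is tame with probability $1-O(1/d)$. In that case the floor of the point has $\ell_8$-norm at most $(2+2+1)d^{1/8}$.

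Lemma \ref{lem:integer} now gives $\E\vol(B\setminus\Omega)=O(1/d)\vol(B)$. Hence $\vol(B\cap\Omega)\ge\frac12\vol(B)$ with probability $1-O(1/d)$. Condition on such a $\mc{K}$.

If $\mb{k}\in\Z^d$ and $\mb{z}(\mb{s})+\mb{k}\in\Omega$, then $\mb{k}\in\mc{K}$, because $\mb{z}(\mb{s})\in[0,6)^d$. So \eqref{eq:first} is an equality for the set $B\cap\Omega$, and $N(B\cap\Omega,W)$ has mean $\mu\ge\lambda(B,W)/2$. By \eqref{eq:second} its variance is at most $2\mu+\mu^2/d$. Chebyshev's inequality completes the proof. \hfill$\blacksquare$

\section{SPARC for Compression with Decoder Side-Information}\label{sec:wz}
The source is i.i.d.\ $X\sim\mc{N}(0,\sigma^2)$. The decoder observes $Y=X+Z$, where $Z\sim\mc{N}(0,N)$ is independent of $X$. Write
\[ T=\E[X|Y],\qquad \Delta=X-T,\qquad \sigma_c^2=\text{Var}(X|Y)<\sigma^2. \]
For $0<D<\sigma_c^2$, the Wyner-Ziv rate is $R^*(D)=\frac12\log(\sigma_c^2/D)$.

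The classical scheme uses $U=X+V$, where $V\sim\mc{N}(0,Q)$ is independent of $(X,Z)$, and estimates $X$ by $T+\eta(U-T)$. Its parameters are
\[ Q=\frac{\sigma_c^2D}{\sigma_c^2-D},\quad\eta=\frac{\sigma_c^2}{\sigma_c^2+Q},\quad R_U=\frac12\log\frac{\sigma^2+Q}Q. \]
They satisfy
\begin{equation}\label{eq:wzid}
\frac{\sigma_c^2+Q}Q=\frac{\sigma_c^2}D,\qquad(1-\eta)^2\sigma_c^2+\eta^2Q=D.
\end{equation}
Thus we need some codeword within squared distance about $nQ$ of $\mb{X}$. We also need it to be the only one in its bin within squared distance about $n(\sigma_c^2+Q)$ of $\mb{T}$. Theorem \ref{thm:core} controls both events.

\begin{thm}\label{thm:wz}
Fix $\sigma^2,N>0$ and $D\in(0,\sigma_c^2)$.

(a) For all large $n$ there is a binary nested SPARC of size at most $(110+20R_U)n$ and rate $R^*(D)+O(\sqrt{(\log n)/n})$ such that, with minimum-distance encoding and decoding,
\[ P\big(\norm{\mb{X}-\hat{\mb{X}}}^2>nD\big)=O(1/n). \]

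(b) Consider any sequence of nested SPARCs whose encoder sends the bin of the codeword nearest to a fixed multiple of $\mb{X}$. Suppose the rate tends to $R^*(D)$ and, for some decoder, the probability of distortion above $D$ tends to zero. Then the size is at least $(1-o(1))n$.
\end{thm}

\begin{corr}
There is a constant $M$, depending only on $(\sigma^2,N,D)$, such that regular nested SPARCs with $M$ columns and two subsections per section attain $R^*(D)$.
\end{corr}
\begin{IEEEproof}
In the codes of part (a), $L_1/L_0$ is bounded. Apply \eqref{eq:regular}.
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:wz}}:

Let $\tau^2=\sigma^2+Q$, $r=R_U$ and $\delta=\sqrt{(\log d)/d}$. Let $B$ be the ball around $\mb{X}^\circ$ of squared radius $d(Q-c_1\delta)$. Let $B'$ be the ball around $\mb{T}^\circ$ of squared radius $d(\sigma_c^2+Q+c_2\delta)$. The positive constants $c_1,c_2$ are chosen below. Both radii are less than $\tau\sqrt d$ for large $d$.

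Choose $\rho$ and $L_0$ so that
\[ \rho\vol(B')=d^{-2},\qquad d\le2^{L_0}\rho\vol(B)<2d. \]
Then $2^{L_0}\rho\tau^d=\exp\{d(R_U-\frac12\log2\pi e+o(1))\}$, so \eqref{eq:density} holds. Use the code of Theorem \ref{thm:core}. By \eqref{eq:wzid} its rate is $R^*(D)+O(\delta)$. Since $R^*(D)\le R_U$, we have $L_0\le2R_Un$ for large $n$, which gives the size bound.

\emph{Encoder}: Find the codeword $\mb{U}$ nearest to $\mb{X}$, and send its bin.

\emph{Decoder}: Find the codeword $\hat{\mb{U}}$ in that bin nearest to $\mb{T}$. Output $\hat{\mb{X}}=\mb{T}+\eta(\hat{\mb{U}}-\mb{T})$.

\emph{Error Analysis}: Let $\mc{E}_1$ be the event that $\mb{X}^\circ$ is not tame, or $\norm{\boldsymbol\Delta^\circ}^2>d\sigma_c^2(1+3\delta)$, or $\max(X_n^2,T_n^2)>2\sigma^2\log d$. By the tameness estimate and standard Gaussian and chi-square tail bounds, $P(\mc{E}_1)=O(1/d)$. Condition on $(\mb{X},\mb{Y})$ outside $\mc{E}_1$, and consider three events for the code.

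$\mc{E}_2$: No entry lies in $B$. By Theorem \ref{thm:core}(c), this has probability $O(1/d)$.

$\mc{E}_3$: Some entry $\mb{u}\in B$ has
\[ |\ip{\mb{u}-\mb{X}^\circ}{\boldsymbol\Delta^\circ}|>2\delta\sqrt{dQ}\,\norm{\boldsymbol\Delta^\circ}. \]
By \eqref{eq:cap}, such points form a fraction at most $2d^{-2}$ of $B$. By Theorem \ref{thm:core}(a), the probability is at most $8/d$.

$\mc{E}_4$: Some entry in $B$ shares its bin with another entry in $B'$. Apply Theorem \ref{thm:core}(b) with $W=W'=\{w\}$ and sum over $w$. The probability is at most $16d(d^{-2}+e^{-d})$.

Suppose none of these events occurs. By Remark 1, $\mb{U}=(\mb{u},0)$ with $\mb{u}\in B$. Put $\mb{V}=\mb{u}-\mb{X}^\circ$. For a suitable $c_2$,
\[ \norm{\mb{u}-\mb{T}^\circ}^2=\norm{\boldsymbol\Delta^\circ+\mb{V}}^2\le d(\sigma_c^2+Q+c_2\delta). \]
So $\mb{u}$ lies in $B'$ and is the only entry of its bin there. Hence $\hat{\mb{U}}=\mb{U}$. By \eqref{eq:wzid},
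\begin{align*}
\norm{\mb{X}-\hat{\mb{X}}}^2&=\norm{(1-\eta)\boldsymbol\Delta^\circ-\eta\mb{V}}^2+O(\log d)\\
&\le d\,(D-\eta^2c_1\delta+c_3\delta),
\end{align*}
where $c_3$ does not depend on $c_1$. Take $c_1=c_3/\eta^2$. The error probability averaged over the matrix is then $O(1/d)$, so some matrix satisfies (a).

\emph{Converse}: Suppose that for some $\zeta\in(0,1)$ and infinitely many $n$, the size is at most $\zeta n$. Then all codewords lie in a subspace $H$ of dimension $\lfloor\zeta n\rfloor$. The message depends only on the projection of $\mb{X}$ onto $H$.

After projecting $\hat{\mb{X}}$ onto the ball of radius $2\sigma\sqrt n$ around the origin, we may assume that the expected distortion is at most $D+o(1)$. On $H^\perp$ the expected distortion per dimension is at least $\sigma_c^2$. On $H$ the Wyner-Ziv converse applies. Therefore
\[ D\ge(1-\zeta)\sigma_c^2+\zeta\sigma_c^2e^{-2R^*(D)/\zeta}. \]
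By strict convexity, the right side exceeds $\sigma_c^2e^{-2R^*(D)}=D$. This is a contradiction. \hfill$\blacksquare$

\section{SPARC for Writing on Dirty Paper}\label{sec:dp}
The channel is $Y=X+S+Z$, with independent i.i.d.\ sequences $S\sim\mc{N}(0,\sigma_s^2)$ and $Z\sim\mc{N}(0,N)$. The encoder knows $\mb{S}$ in advance and must satisfy $\norm{\mb{X}}^2\le nP$. The case $\sigma_s=0$ is the AWGN channel. Put
\begin{gather*}
\alpha=\frac P{P+N},\quad C=\frac12\log\Big(1+\frac PN\Big),\quad V=\frac{\alpha(2-\alpha)}2,\\
R_U=\frac12\log\frac{P+\alpha^2\sigma_s^2}{\alpha N}.
\end{gather*}

\begin{fact}\cite[Thm.~2]{Scarlett}\label{fact:dp}
Fix $\epsilon\in(0,1)$. Among all codes with average error probability at most $\epsilon$, the largest logarithm of the number of messages is $nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)+O(\log n)$.
\end{fact}

A \emph{Costa encoder} picks a codeword $\mb{U}$ in the bin named by the message and sends $\mb{X}=\mb{U}-\alpha\mb{S}$. If this vector violates the power constraint, it sends $\mb{0}$ and we count an error. Otherwise
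\begin{equation}\label{eq:noise}
\alpha\mb{Y}-\mb{U}=\alpha\mb{Z}-(1-\alpha)\mb{X}.
\end{equation}
At full input power, this effective noise has power $\alpha^2N+(1-\alpha)^2P=\alpha N$. Note that $\frac12\log\frac P{\alpha N}=C$.

\begin{thm}\label{thm:dp}
Fix $P,N>0$ and $\sigma_s^2\ge0$.

(a) Fix $\epsilon\in(0,1)$. For all large $n$ there is a binary nested SPARC of size at most $(110+20R_U)n$ whose rate $R$ satisfies
\[ nR\ge nC+\sqrt{nV}\,\Phi^{-1}(\epsilon)-O(\log n) \]
and whose average error probability, with minimum-distance encoding and decoding, is at most $\epsilon$.

(b) Consider any sequence of nested SPARCs with Costa encoders, rate tending to $C$ and error probability tending to zero. Its size is at least $(\max\{1,e(R_U-1)\}-o(1))\,n$.
\end{thm}

By Fact \ref{fact:dp}, the codes in (a) are within $O(\log n)$ nats of the best code of any kind. The size bounds in (a) and (b) differ by at most an absolute constant factor.

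\begin{corr}
There is a constant $M$, depending only on $(P,N,\sigma_s^2)$, such that regular nested SPARCs with $M$ columns and two subsections per section achieve $C$ with vanishing block error probability.
\end{corr}
\begin{IEEEproof}
The size bound in (a) does not involve $\epsilon$. Let $\epsilon$ tend to zero slowly with $n$, and apply \eqref{eq:regular}.
\end{IEEEproof}

\emph{Proof of Theorem \ref{thm:dp}}:

Let $\tau^2=P+\alpha^2\sigma_s^2$ and $r=R_U$. Let $B$ be the ball around $\alpha\mb{S}^\circ$ of squared radius $dP-2\sigma_s^2\log d$. Define $N_*$ by
\begin{equation}\label{eq:quantile}
P\big(\norm{\alpha\mb{Z}^\circ-(1-\alpha)\mb{x}}^2>dN_*\big)=\epsilon-d^{-1/2},
\end{equation}
where $\mb{x}=(\sqrt P,\ldots,\sqrt P)$. The squared norm is a sum of $d$ i.i.d.\ terms with mean $\alpha N$ and variance
\[ 2\alpha^4N^2+4\alpha^2(1-\alpha)^2NP=4V\alpha^2N^2. \]
The Berry-Esseen theorem gives
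\[ N_*=\alpha N\big(1-2\sqrt{V/d}\,\Phi^{-1}(\epsilon)+O(1/d)\big). \]

Let $B'(\mb{u})$ be the ball of squared radius $dN_*$ around $\alpha(\mb{u}+(1-\alpha)\mb{S}^\circ+\mb{Z}^\circ)$. This center equals $\alpha\mb{Y}^\circ$ when $\mb{U}^\circ=\mb{u}$. Both radii are at most $\tau\sqrt d$ for large $d$.

Choose $\rho$ so that $\rho\vol(B)=d$. Let $L_0$ be the largest integer with $2^{L_0}\rho\vol(B')\le d^{-2}$. Then
\[ L_0\log2=\frac d2\log\frac P{N_*}-O(\log d), \]
which is the claimed rate. Condition \eqref{eq:density} and the size bound follow as in Section \ref{sec:wz}, using $C\le R_U$. Use the code of Theorem \ref{thm:core}.

\emph{Encoder}: Given message $w$, use the Costa encoder with the codeword $\mb{U}$ of bin $w$ nearest to $\alpha\mb{S}$.

\emph{Decoder}: Find the codeword nearest to $\alpha\mb{Y}$ in the whole codebook, and output its bin.

\emph{Error Analysis}: Let $\mc{E}_1$ be the event that $\alpha\mb{S}^\circ$ is not tame, or $S_n^2>2\sigma_s^2\log d$, or $Z_n^2>2N\log d$. Let $\mc{E}_2$ be the event that bin $w$ has no entry in $B$. Gaussian tail bounds and Theorem \ref{thm:core}(c) give $P(\mc{E}_1\cup\mc{E}_2)=O(1/d)$. Outside these events, Remark 1 gives $\mb{U}=(\mb{u},0)$ with $\mb{u}\in B$. Hence $\norm{\mb{X}}^2\le dP$.

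Let $\mc{E}_3$ be the event that $\mb{U}^\circ\in B$ but $\mb{U}^\circ\notin B'(\mb{U}^\circ)$. The noise $\mb{Z}$ is independent of $(\mb{U},\mb{S})$. The probability in \eqref{eq:quantile} is a noncentral chi-square tail, so it depends on $\mb{x}$ only through $\norm{\mb{x}}$ and increases with it. By \eqref{eq:noise}, $P(\mc{E}_3)\le\epsilon-d^{-1/2}$.

Let $\mc{E}_4$ be the event that for some entry $(\mb{u},w)$ with $\mb{u}\in B$, another entry lies in $B'(\mb{u})$. Condition on $(\mb{S},\mb{Z})$, and apply Theorem \ref{thm:core}(b) with $W=\{w\}$ and $W'$ the set of all bins. This gives $P(\mc{E}_4)\le8d(d^{-2}+e^{-d})$.

If none of the four events occurs, Remark 1 shows that the decoder finds $\mb{U}$ and $w$. The total error probability is at most $\epsilon-d^{-1/2}+O(1/d)\le\epsilon$. So some matrix satisfies (a).

\emph{Converse}: Suppose the codewords lie in a subspace $H$ of dimension $\lfloor\zeta n\rfloor$, where $\zeta\in(0,1)$ is fixed. Give $\mb{S}$ to the decoder. Unless the encoder fails, the component of $\mb{X}$ in $H^\perp$ is a function of $\mb{S}$. The AWGN converse on $H$ bounds the limiting rate by $\frac\zeta2\log(1+\frac P{\zeta N})<C$. So the size is at least $(1-o(1))n$.

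Next put $R'=\frac1n\sum_\ell\log M'_\ell$. W.h.p., the message's bin has a codeword within $\sqrt{nP}$ of $\alpha\mb{S}$. By \eqref{eq:small} and a union bound,
\[ R'\ge\tfrac12\log\max\Big\{1,\frac{\alpha^2\sigma_s^2}{eP}\Big\}-o(1)\ge R_U-C-1. \]
Since $M_\ell\ge e\log M_\ell$, the size is at least $en(R+R')$. \hfill$\blacksquare$

\medskip
Some change to the ensemble of \cite{VT12} is necessary for these results. The next theorem covers the encoder and decoder used there.

\begin{thm}\label{thm:gauss}
Consider regular nested SPARCs with rate tending to $R>0$, whose entries are i.i.d.\ $\mc{N}(0,c^2)$ for an arbitrary $c=c_n>0$. Fix any $\alpha,g>0$. Use a Costa encoder with this $\alpha$ whose choice depends only on $\mb{S}$ and the columns of the message's bin. Decode to the bin of the codeword nearest to $g\mb{Y}$. There is $c_0>0$ such that if $M\le(\log n)^{c_0}$, the error probability averaged over the matrix tends to one.
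\end{thm}
\begin{IEEEproof}
Put $R'=\frac Ln\log M'$. Since $2\le M/M'\le M$ and the rate tends to $R$, both $e^{R'}$ and $n/L$ are at most $M^{O(1)}$.

If $Lc^2>3Pe^{2R'}$, then by \eqref{eq:small}, w.h.p.\ no codeword in the bin meets the power constraint. So assume the opposite, which gives $c^2n\le M^{O(1)}$.

Let $c\sum_\ell\mb{a}_\ell$ be the codeword of the correct bin nearest to $g\mb{Y}$, and put $\mb{W}=g\mb{Y}-c\sum_\ell\mb{a}_\ell$. Apply \eqref{eq:small} to $g\mb{Z}$, with a union bound over the bin. W.h.p.,
\[ \norm{\mb{W}}^2\ge ng^2Ne^{-2R'}/3\ge nM^{-O(1)}. \]
Also, w.h.p.\ every column of $\mb{A}/c$ has squared norm at most $2n$, and the bin's submatrix of $\mb{A}/c$ has operator norm at most $2(\sqrt n+\sqrt{ML})$. So at least half of the sections satisfy $\ip{\mb{a}_\ell}{\mb{W}}\le M^{O(1)}\norm{\mb{W}}$.

In each such section, take the first column $c\mb{a}'_\ell$ outside the bin. Substituting it for $c\mb{a}_\ell$ strictly reduces the distance to $g\mb{Y}$ if
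\[ \frac{\ip{\mb{a}'_\ell}{\mb{W}}}{\norm{\mb{W}}}>\frac{\ip{\mb{a}_\ell}{\mb{W}}+4cn}{\norm{\mb{W}}}. \]
The right side is at most $M^{O(1)}$, which is less than $\sqrt{\log n}$ when $c_0$ is small. Given $\mb{S}$, $\mb{Z}$ and the columns of the bin, the left sides are independent standard Gaussians. There are $n^{1-o(1)}$ of them, so w.h.p.\ one exceeds $\sqrt{\log n}$. The decoder then outputs a wrong bin.
\end{IEEEproof}

\section{SPARC for Gaussian Multiuser Channels}\label{sec:multi}
We use successive cancellation, as in \cite{VT12}. The interfering codewords are not Gaussian, so we need a version of Theorem \ref{thm:dp}(a) for general noise.

\begin{lem}\label{lem:robust}
Fix $R<\frac12\log(1+P/N)$. Take the random code from the proof of Theorem \ref{thm:dp}, with $\sigma_s=0$ and with $N_*$ a constant slightly larger than $\alpha N$, so that the rate exceeds $R$. Let $\mb{X}$ be the transmitted vector. Let $\mb{Z}$ be any random vector independent of the matrix and the message.

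(a) If $\norm{\mb{Z}}^2=O(n)$ w.h.p., then $\ip{\mb{X}}{\mb{Z}}=o(n)$ w.h.p.

(b) If $\norm{\mb{Z}}^2\le n(N+o(1))$ and $|Z_n|\le\log n$ w.h.p., then w.h.p.\ the decoder recovers $\mb{X}$ and the message from $\mb{X}+\mb{Z}$.
\end{lem}
\begin{IEEEproof}
W.h.p.\ $\mb{X}=(\mb{u},0)$ for an entry $\mb{u}\in B$ of the message's bin. Part (a) follows from \eqref{eq:cap} and Theorem \ref{thm:core}(a), as for $\mc{E}_3$ in Section \ref{sec:wz}. By (a), the effective noise \eqref{eq:noise} has energy at most $n(\alpha N+o(1))<dN_*$ w.h.p. The bound on $\mc{E}_4$ in Section \ref{sec:dp} holds for every fixed $\mb{Z}$, and (b) follows.
\end{IEEEproof}

Below, the two users have independent codes. Both codewords have last coordinate zero w.h.p., so the condition on $Z_n$ holds.

\subsection{The AWGN Multiple-Access Channel}
Let $Y=X_1+X_2+Z$, with power $P$ for each user and noise variance $N$. Take
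\[ R_1<\tfrac12\log\big(1+\tfrac P{P+N}\big),\qquad R_2<\tfrac12\log\big(1+\tfrac PN\big). \]
Design the first code for noise $P+N$ and the second for noise $N$. By Lemma \ref{lem:robust}(a), $\mb{X}_2+\mb{Z}$ has power at most $P+N+o(1)$ w.h.p. By Lemma \ref{lem:robust}(b), the receiver recovers $\mb{X}_1$. It subtracts $\mb{X}_1$ and then recovers $\mb{X}_2$.

Exchanging the users and time-sharing with block-diagonal matrices gives the whole interior of the capacity region \cite{CT}. Each user's matrix has at most $(110+10\log(1+P/N))n$ columns, however close the rates are to the boundary.

\subsection{The AWGN Broadcast Channel}
Let $Y_i=X+Z_i$, with power $P$ and noise variances $N_1\le N_2$. For $\gamma\in(0,1)$, take
\[ R_1<\tfrac12\log\big(1+\tfrac{\gamma P}{N_1}\big),\qquad R_2<\tfrac12\log\big(1+\tfrac{(1-\gamma)P}{\gamma P+N_2}\big). \]
Choose $P'<P$ such that both inequalities still hold with $P'$ in place of $P$. Design the first code for power $\gamma P'$ and noise $N_1$. Design the second for power $(1-\gamma)P'$ and noise $\gamma P'+N_2$.

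By Lemma \ref{lem:robust}(a), $\mb{X}_1+\mb{X}_2$ meets the power constraint w.h.p. Send it if it does, and send $\mb{0}$ otherwise. By Lemma \ref{lem:robust}(b), both receivers recover $\mb{X}_2$. Receiver $1$ subtracts it and recovers $\mb{X}_1$. This gives the interior of the capacity region \cite{CT}, with at most $(110+10\log(1+P/N_1))n$ columns in each matrix.

\section{Conclusion}
For the sectionwise binning of \cite{VT12} with a freely chosen matrix, $\Theta(n)$ columns are necessary and sufficient to attain the Gaussian Wyner-Ziv and dirty-paper limits. The section size need not grow with the block length or as the gap closes. In particular, the subset sums of $O(n)$ vectors can contain an AWGN code that is optimal up to $O(\log n)$ nats.

We leave three questions open. The first is the best constant in the number of columns. The second is whether the limits can be attained by minimum-distance search when all entries of a linear-size matrix are bounded. The third is whether some matrix of linear size admits polynomial-time encoding and decoding at these limits.

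\end{document}
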